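\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[mathscr]{eucal}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\poly}{poly}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\R}{\mathsf R}
\newcommand{\M}{\mathsf M}
\newcommand{\Mh}{{\widehat{\mathsf M}}}
\newcommand{\Env}{\mathsf E}
\newcommand{\N}{\mathscr N}
\newcommand{\K}{\mathcal K}
\newcommand{\bH}{\mathbf H}
\allowdisplaybreaks

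\begin{document}

\title[Polynomial-size circuits and the random-coding exponent]
{Polynomial-size circuits approach the random-coding exponent
near the coherent information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a rate $\delta$ below the coherent information $I$, the random-coding
exponent for quantum communication is asymptotic to $\delta^2/(2V)$, where
$V$ is the information variance. We prove that, for every finite-dimensional
channel and input with $I,V>0$, unassisted codes with polynomial-size encoders
and decoders attain any prescribed fraction less than one of this exponent,
once $\delta$ is small enough. The same holds for classical messages over
classical and classical-quantum channels, where the constant $1/(2V)$ is
optimal for the best capacity-achieving input. The Blokh--Zyablov exponent of
classical concatenated codes attains one quarter of this constant. Our codes
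are selected at random and then fixed. The proof combines a circuit form of
the duality between entanglement recovery and state discrimination with a
successive decoder whose stages fluctuate almost in unison.
\end{abstract}

\maketitle

\section{Introduction}

A noisy quantum channel can carry qubits reliably at every rate below the
coherent information $I=I(\R\rangle\B)_\rho$ of any of its output states
$\rho_{\R\B}$ \cite{Lloyd,Shor,Devetak}. The error can be made exponentially
small in the number $n$ of channel uses. Berta, Cheng, and Yao \cite{BCY}
obtained by decoupling the random-coding exponent, in nats,
\begin{equation}
 E_{\rm r}(R)=\ln2\sup_{1/2\leq\alpha<1}\frac{1-\alpha}{\alpha}
 \bigl(I_\alpha(\R\rangle\B)_\rho-R\bigr),
 \qquad
 E_{\rm r}(I-\delta)\sim\frac{\delta^2}{2V}\quad(\delta\to0).
 \label{eq:random}
\end{equation}
Here $I_\alpha$ is the Petz--R\'enyi coherent information. The variance $V$,
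assumed positive, determines its derivative at $\alpha=1$ \cite{HT} and also
governs the second-order rate of \cite{BDL}. Cheng \cite{Cheng} derived
\eqref{eq:random} with explicit Petz decoders, using the duality between
recovering entanglement and discriminating the Weyl rotations of the channel
output \cite{KRS,Jencova}.

An explicit formula for a decoder does not give a small circuit. The general
algorithm for Petz recovery \cite{GLMQW} has a cost exponential in $n$ for
these codes. We ask how much of \eqref{eq:random} survives when the encoder
and decoder must have polynomial size.

The corresponding classical question goes back to Forney \cite{Forney}. His
concatenated codes have an exponent of order $\delta^3$ at distance $\delta$
from capacity. Multilevel concatenation improves this to the Blokh--Zyablov
exponent \cite{BZ}. In terms of the classical random-coding exponent and
dispersion, it reads
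\begin{equation}
 E_{\rm BZ}(R)=\sup_{R'>R}\,(R'-R)
 \left(\int_0^{R'}\frac{\mathrm dx}{E_{\rm r}(x)}\right)^{-1}
 \sim\frac14\cdot\frac{\delta^2}{2V}.
 \label{eq:bz}
\end{equation}
Expander constructions later gave exponential decay in linear time
\cite{BargZemor,GI}, up to the exponent \eqref{eq:bz} \cite{WangLuo}. We know
of no better exponent near capacity for polynomial-time decoding of general
channels, or even of the binary symmetric channel. Polar codes \cite{Arikan}
with large kernels come close to the optimal powers of $n$ in the gap and in
the logarithm of the error \cite{GRY,WangDuursma}, but these results do not
reach the constant in \eqref{eq:random}.

For quantum communication, Hamada \cite{Hamada} analyzed efficiently decodable
concatenated codes. Quantum polar codes reach the coherent information, with
efficient decoders for Pauli and erasure channels \cite{RSDR}, and more
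recently for a class that contains truncated pure-loss channels \cite{MPPR}.

In this paper, we show that efficiency costs nothing in the leading term of
\eqref{eq:random}. Suppose that $I,V>0$ and fix $\xi\in(0,1)$. For all
sufficiently small $\delta$ and all $n\geq\delta^{-5}$, there is an unassisted
code of rate at least $I-\delta$ with
\begin{equation}
 \text{error}\ \leq\ \exp\!\left(-(1-\xi)\frac{n\delta^2}{2V}\right),
 \qquad
 \text{circuit size}\ \leq\ 2^{1/\delta^2}n^{O(1)}.
 \label{eq:intro-main}
\end{equation}
The same proof applies to classical messages. It replaces the factor $1/4$ in
\eqref{eq:bz} by $1$, which no code can exceed.

Our decoder learns linear functions of the Weyl label in successive stages.
In stage $t$, each short block presents an outer code with a random number
$X_t$ of erasures. Every stage needs its own safety margin, so the total
margin is proportional to the sum of standard deviations $\sum_t\sd(X_t)$.
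A random code needs only $\sd(\sum_tX_t)$. These two quantities are the length
and the chord of a polygon in $L^2$. The main step is to show that the polygon
can be made almost straight. If it is bent, we pool many blocks and reveal
some checks of the later stages in advance. An occasional surplus in a later
stage then helps an earlier one, and this shortens the polygon by a definite
amount.

The remaining ingredients are known: multilevel coding of inner syndromes
\cite{Wolf,BZ}, expander codes \cite{SS,AEL}, stabilizer hashing
\cite{BDSW,BDH}, and sequential measurements \cite{Gao}.

The result is asymptotic in $\delta$. We do not obtain the exact exponent at a
fixed rate, or polynomial size when $\delta$ is of order $n^{-1/2}$. The codes
are not explicit, and the constants are far from practical.

Section~\ref{sec:duality} puts the operational duality in circuit form.
Section~\ref{sec:coding} states the coding theorem and reduces it to the
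straightening statement, which is proved in Section~\ref{sec:straight}.
Section~\ref{sec:conclusions} concludes. Appendix~\ref{app:aux} contains the
auxiliary lemmas.

\section{Entanglement transmission and duality for circuits}
\label{sec:duality}

All systems are finite dimensional and $\log$ has base two. We write
$x^\pm=\max\{\pm x,0\}$, and $\Phi$ denotes a maximally entangled state. The
size of a circuit is its number of one- and two-qubit gates, which may be
arbitrary. An entanglement-transmission code for $\N_{\A\to\B}$ consists of
encoding and decoding channels $\mathscr E,\mathscr D$ and has error
\[
 \varepsilon=1-\Tr\bigl[\Phi\,
 (\id\otimes\,\mathscr D\circ\N^{\otimes n}\circ\mathscr E)(\Phi)\bigr].
\]
It uses no shared randomness, entanglement, or classical communication. For
classical messages, the error is the average probability of incorrect
decoding. We treat two settings together.
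\begin{itemize}
\item[(Q)] A channel $\N$ and a pure input $\phi_{\R\A}$ are given, and qubits
are sent. Put $\rho=(\id\otimes\N)(\phi)$ and $\tau=\one_\R\otimes\rho_\B$.
\item[(C)] A channel $x\mapsto\sigma_x$ on a finite alphabet and a distribution
$p$ are given, and bits are sent. Put
$\rho=\sum_xp(x)\ket x\!\bra x_\R\otimes\sigma_x$ and
$\tau=\rho_\R\otimes\rho_\B$.
\end{itemize}
In both settings, let
\[
 I=\Tr[\rho(\log\rho-\log\tau)],\qquad
 V=\Tr[\rho(\log\rho-\log\tau)^2]-I^2 .
\]
Thus $I$ is the coherent information in (Q) and the Holevo information in (C).
We use Gao's union bound \cite{Gao}: for projections $P_i$ and a vector $\psi$,
\begin{equation}
 \|\psi\|^2-\|P_k\cdots P_1\psi\|^2\leq4\sum_i\|(\one-P_i)\psi\|^2.
 \label{eq:gao}
\end{equation}

For $z=(z',z'')\in\F_2^{2k}$, let $W_z=X^{z'}Z^{z''}$ be the corresponding
Pauli operator. Every linear form in $z$ records the commutation of $W_z$ with
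some Pauli operator. We say that forms \emph{commute} if these operators do.
The next lemma is a circuit version of the passage from measurements to
decoders in \cite{Jencova} and \cite[Theorem~2.1]{Cheng}.

\begin{lemma}[From discrimination to transmission]\label{lem:duality}
Let $\mathscr C$ be a channel on $k$ input qubits, let
$\theta=(\id\otimes\mathscr C)(\Phi)$, and let $\bH$ be a binary $r\times2k$
matrix. Suppose that a circuit finds a uniformly random $z$ from $\bH z$ and
the state $W_z\theta W_z^\dagger$ with error probability $\varepsilon$, where
$W_z$ acts on the reference.

If the rows of $\bH$ commute, then $\mathscr C$ transmits at least $k-r$ qubits
with error at most $\varepsilon$. The code uses the given circuit once and
$\poly(k+r)$ further gates. If all but $r'$ rows commute, the same holds with
error at most $2\varepsilon+2\varepsilon'$, given an additional code that
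transmits $r'$ qubits with error $\varepsilon'$.
\end{lemma}

\begin{proof}
Let Alice send half of $\Phi$, and purify the output to
$\ket\theta_{\M\B\Env}$. Bob prepares $\Phi_{\Mh\M'}$ locally. The
teleportation identity gives
\[
 \ket\theta_{\M\B\Env}\ket\Phi_{\Mh\M'}
 =2^{-k}\sum_z(\one\otimes W_z)\ket\Phi_{\M\Mh}
 \otimes W_z\ket\theta_{\M'\B\Env}.
\]
Measure $g^{\mathsf T}\otimes g$ on $\M\Mh$ for the Hermitian Pauli operator
$g$ of each row. This yields $\bH z$. Bob runs the circuit on $\M'\B$, obtains
$\hat z$, and applies $W_{\hat z}^\dagger$ to $\Mh$. The state of $\M\Mh$ now
has overlap $1-\varepsilon$ with $\Phi$. Finally, measure the commuting
operators $g^{\mathsf T}$ on $\M$, with outcome $s$. This turns $\Phi$ into a
maximally entangled state on a stabilizer code space with at least $k-r$
logical qubits, and it cannot lower the average overlap.

The last measurement commutes with the earlier operations, so it may be done
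first. Then Alice is simply encoding into the code space labelled by $s$, and
Bob obtains $\bH z$ from $s$ by measuring each $g$ on $\Mh$. Fix an $s$ whose
error is at most the average. Encoding into a stabilizer code, and its
inverse, take polynomially many Clifford gates.

For the second assertion, number the exceptional rows $1,\ldots,r'$, list them
before the others, and add $r'$ qubits, as in \cite{BDH}. Attach $Z_i$ to row
$i$, and attach $X_i$ to every later row that anticommutes with row $i$. All
extended rows commute. If the added qubits are sent perfectly, the argument
above applies unchanged. The additional code changes the initial state by
$\sqrt{\varepsilon'}$ in purified distance, so the error is at most
$(\sqrt\varepsilon+\sqrt{\varepsilon'})^2$.
\end{proof}

\section{The coding theorem and its error analysis}
\label{sec:coding}

\begin{theorem}[Efficient codes near the rate $I$]\label{thm:main}
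There is an absolute constant $c$ with the following property. In setting
{\rm(Q)} or {\rm(C)}, suppose that $I>0$ and $V>0$. For every $\xi\in(0,1)$
there is $\delta_0>0$ such that, whenever $0<\delta\leq\delta_0$ and
$n\geq\delta^{-5}$, some code of length $n$ and rate at least $I-\delta$ has
error
\[
 \varepsilon\leq\exp\!\left(-(1-\xi)\frac{n\delta^2}{2V}\right)
\]
and has encoding and decoding circuits of size at most $2^{1/\delta^2}n^c$.
For a classical channel in setting {\rm(C)}, both are Boolean circuits.
\end{theorem}

\begin{corollary}[Moderate deviations]\label{cor:moderate}
Suppose that $I,V>0$, and let $\delta_n\to0$ with
$\delta_n\geq(\log n)^{-1/2}$. There are codes of rate at least $I-\delta_n$,
with circuits of size at most $n^{c+1}$ for large $n$, such that
\[
 \liminf_{n\to\infty}\frac{-\ln\varepsilon_n}{n\delta_n^2}\geq\frac1{2V}.
\]
In setting {\rm(C)}, if $p$ minimizes $V$ among capacity-achieving
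distributions, no sequence of codes of any complexity has a larger limit.
\end{corollary}

The first assertion follows from the theorem by letting $\xi$ decrease slowly
with $n$. The second is the moderate-deviation converse, proved in
\cite{AW,PV} for classical channels and in \cite{CH,CTT} for classical-quantum
channels. In setting (Q), the benchmark is \eqref{eq:random}. It is the exact
exponent at high rates for generalized dephasing channels \cite{BCY}, so the
constant in Theorem~\ref{thm:main} cannot be improved in general.

\subsection{Cells and their weights}\label{sec:cells}

If $H(\R)_\rho=I$, the channel is perfectly correctable on the support of the
input in (Q) \cite{SN}, and its outputs on that support are orthogonal in (C).
The theorem is then immediate. Assume from now on that $H(\R)_\rho>I$.

A \emph{cell} consists of $m$ channel uses. Put $u=\sqrt{mV}$. Work in the
Schmidt basis of $\phi$ in (Q) and in the input alphabet in (C). Split each
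type class of strings of length $m$ into sets whose sizes are distinct powers
of two. This gives $\poly(m)$ sets. The set with \emph{label} $j$ has size
$2^{k_j}$ and probability $\pi_j$ under $\rho_\R^{\otimes m}$. A cell with label
$j$ encodes $k_j$ qubits, or bits, into the strings of that set. Labels are
drawn from $\pi$ as part of the code design.

Each cell carries a discrimination problem. In (Q), it has a uniform string
$z\in\F_2^{2k_j}$ and the state $\theta_z=W_z\theta W_z^\dagger$, where $\theta$
is the output of the cell on half of $\Phi$. In (C), it has a uniform string
$z\in\F_2^{k_j}$, and $\theta_z$ is the output for the $z$th input string.

\begin{lemma}[Weight observables]\label{lem:weights}
For each label there are spectral measures $P_z$ on $(-\infty,\infty]$ with
\begin{equation}
 \sum_zP_z\bigl((-\infty,y]\bigr)\leq2^{k_j-mI+yu}\,\one
 \qquad(y\in\mathbb R).
 \label{eq:count}
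\end{equation}
Let the \emph{weight} $w$ be the outcome of $P_z$ on $\theta_z$, with $j$ and
$z$ random. As $m\to\infty$, $w$ converges in law to a standard Gaussian. For
some $c_1>0$ and all large $m$,
\begin{equation}
 \Pr[w>y]\leq2e^{-c_1y^2}\qquad(1\leq y\leq\sqrt m).
 \label{eq:tail}
\end{equation}
Moreover, $k_j<m(I+H(\R)_\rho)/2$ has probability $e^{-\Omega(m)}$.
\end{lemma}

The proof is in Appendix~\ref{app:weights}. We replace a cell having one of
these exceptional labels by a \emph{void} cell. It sends a fixed input and has
$k_j=0$, an empty string $z$, and weight zero. This preserves the limit law and
\eqref{eq:tail}. We use \eqref{eq:count} only to count wrong candidates for
$z$, and a void cell has none.

\subsection{Schedules}\label{sec:schedules}

By \eqref{eq:count}, a cell of weight $w$ needs about $k_j-mI+wu$ hash bits.
For a large integer $C$, we supply $k_j-mI-Cu$ bits directly. The next $2Cu$
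bits are revealed gradually, through linear combinations over a \emph{group}
of $G$ cells. A schedule specifies the order.

Let $\K$ be a space of linear forms on $(\F_2^{2C\ell})^G$. For $U\subseteq[G]$,
let $\K|_U$ be its restriction to vectors supported on the blocks in $U$. The
\emph{profile} of $\K$ is the submodular function
\[
 U\longmapsto\ell^{-1}\dim(\K|_U)-C|U|.
\]
Taking direct sums multiplies $\ell$ by an integer without changing the profile.

\begin{definition}
A \emph{schedule} on $G$ cells with range $C$ is a family of functions
$r_t:2^{[G]}\to\mathbb R$, Lipschitz in $t\in\mathbb R$, such that:
\begin{enumerate}
\item $r_t(U)=t|U|$ for $|t|\geq C$;
\item at any finite set of times in $[-C,C]$, the functions $r_t$ can be
approximated arbitrarily well by the profiles of an increasing chain of spaces.
\end{enumerate}
For independent standard Gaussians $w_1,\ldots,w_G$, put
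$w(S)=\sum_{i\in S}w_i$ and define
\begin{equation}
 Y_t=\min_{U\subseteq[G]}\{w(U^c)+r_t(U)\},\qquad
 \kappa=\frac1{\sqrt G}\int_{\mathbb R}\sd(\partial_tY_t)\,\mathrm dt .
 \label{eq:cost}
\end{equation}
We call $\kappa$ the \emph{cost} of the schedule.
\end{definition}

The minimizing set $U$ will be the set of cells that cannot yet be decoded. A
schedule with range $C$ also has any larger integer range: add coordinates to
every block, and reveal half of them first and half of them last.

The function $Y_t$ is Lipschitz and nondecreasing in $t$. The curve
$(Y_t-\E Y_t)/\sqrt G$ in $L^2$ has length $\kappa$ and joins $0$ to the unit
vector $w([G])/\sqrt G$. Hence $\kappa\geq1$. The schedule $r_t(U)=t|U|$ has cost
\[
 \kappa_0=\int_{\mathbb R}\sqrt{\Pr[w_1>t]\Pr[w_1\leq t]}\,\mathrm dt
 \approx1.61 .
\]

\begin{proposition}[Straightening]\label{prop:straight}
The infimum of the costs of all schedules is $1$.
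\end{proposition}

We prove this in Section~\ref{sec:straight}. To use a schedule, we cut it into
stages.

\begin{lemma}\label{lem:discrete}
Given a schedule and $\nu>0$, there is a chain
$0=\K_0\subseteq\cdots\subseteq\K_T$, ending with the space of all forms, with
the following property. Let $\varrho_t$ be the profile of $\K_t$, let $U_t$ be
the almost surely unique minimizer of $w(U^c)+\varrho_t(U)$, and put
$X_t=\varrho_t(U_{t-1})-\varrho_{t-1}(U_{t-1})$. Then
\[
 \sum_{t=1}^T\E X_t\leq CG+\nu,\qquad
 \sum_{t=1}^T\sd(X_t)\leq\kappa\sqrt G+\nu .
\]
\end{lemma}

\begin{proof}
Divide $[-C,C]$ into $T$ equal intervals, and first use the functions of the
schedule in place of the profiles. Then $X_t$ equals the increment of $Y$ over
the $t$th interval unless the minimizers at its endpoints differ. That event
requires two sets to have values within $O(1/T)$ of each other, so it has
probability $O(1/T)$. Both $X_t$ and the increment are $O(1/T)$. Their
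$L^2$ distances therefore sum to $O(T^{-1/2})$.

The means of the increments sum to $G\int_{-C}^C\Pr[w_1>y]\,\mathrm dy=CG$.
Their standard deviations sum to at most $\kappa\sqrt G$ by Minkowski's
inequality. Fix a large $T$ and then approximate by profiles. Since the
minimizers are almost surely unique, the variables $X_t$ converge in $L^2$.
\end{proof}

\subsection{Decoding one group}\label{sec:group}

Fix a chain from Lemma~\ref{lem:discrete}, and let $b=b(m)$ be an integer with
$u-O(1)\leq\ell b\leq u$. Give each nonvoid cell a linear hash of $z$ with two
parts. The \emph{bulk} has $\lceil k_j-mI-Cu\rceil$ bits. The \emph{residual}
consists of $b$ vectors in $\F_2^{2C\ell}$, called layers. A void cell has no
bulk and residual zero.

For large $m$, the bulk length is positive and the total length is at most
$k_j$. We can therefore fix a matrix with this many independent rows, commuting
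in (Q). Compose it with a uniformly random invertible map in (C), or symplectic
map in (Q), independently for each cell. Both groups act transitively on
nonzero vectors. Consequently,
\begin{equation}
 \text{the hash of a fixed nonzero vector takes each value with at most twice
 the uniform probability.}
 \label{eq:hash}
\end{equation}

\begin{lemma}\label{lem:group}
Suppose that the decoder knows the bulks of a group and the values of all forms
in $\K_t$ on every layer. There is a measurement of
$\bigotimes_{i\in[G]}\theta_{z_i}$ that returns a set $U$ and an estimate
$\hat z_{U^c}$ such that, as $m\to\infty$,
\[
 \Pr[\hat z_{U^c}\neq z_{U^c}]\to0
 \qquad\text{and}\qquad U\to U_t\ \text{in law}.
\]
The probabilities include the labels, the strings, and the hashes.
\end{lemma}

\begin{proof}
Fix $\beta>0$. Choose finitely many half-open cubes $Q=\prod_iQ_i$ from one grid
in $\mathbb R^G$, of total Gaussian measure at least $1-\beta$, with the
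following property. On the closure of each $Q$, one set $U_Q$ minimizes
$w(U^c)+\varrho_t(U)$ with a margin of at least $\beta'>0$. In particular, on
this closure,
\begin{equation}
 w(S)+\beta'\leq\varrho_t(U_Q\cup S)-\varrho_t(U_Q)
 \qquad(\emptyset\neq S\subseteq U_Q^c).
 \label{eq:margin}
\end{equation}

Call a candidate $z'_{U^c}$ \emph{consistent} if it has the observed bulks and
if, together with some residuals on $U$, it gives the observed values of
$\K_t$. For each cube $Q$ and each consistent candidate on $U_Q^c$, test the
projection
\[
 \bigotimes_{i\notin U_Q}P_{z'_i}(Q_i).
\]
Perform the tests in order of increasing $|U_Q|$, and return $(U_Q,z')$ at the
first acceptance. If none accepts, return $U=[G]$.

Consider candidates that are wrong exactly on a nonempty set $S\subseteq U_Q^c$.
Consistency imposes the bulk conditions on $S$, and
$b(\dim\K_t|_{U_Q\cup S}-\dim\K_t|_{U_Q})$ independent conditions on the
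residuals of $z'_S-z_S$. By \eqref{eq:count}, \eqref{eq:hash}, and
\eqref{eq:margin} at the upper corner $\bar w$ of $Q$, the sum of their tests
has expectation over the hashes at most
\begin{equation}
 2^{u[\bar w(S)-\varrho_t(U_Q\cup S)+\varrho_t(U_Q)]+O(1)}\,\one
 \leq2^{-\beta'u+O(1)}\,\one .
 \label{eq:wrong}
\end{equation}

Let $\psi$ purify the state of the group. For a chosen cube $Q^*$, put
$\psi_{Q^*}=\bigotimes_iP_{z_i}(Q_i^*)\psi$ and $U^*=U_{Q^*}$. The test for $Q$
with the true candidate fixes $\psi_{Q^*}$ if $Q$ and $Q^*$ agree on $U_Q^c$,
and annihilates it otherwise. In the first case, $U^*\subseteq U_Q$. Indeed, if
$S=U^*\setminus U_Q$ were nonempty, \eqref{eq:margin} and submodularity would
give, on $Q^*$,
\[
 w(S)<\varrho_t(U_Q\cup S)-\varrho_t(U_Q)
 \leq\varrho_t(U^*)-\varrho_t(U^*\setminus S),
\]
contrary to the minimality of $U^*$. Hence the first test with a true candidate
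that fixes $\psi_{Q^*}$ has $U_Q=U^*$.

By \eqref{eq:gao} and \eqref{eq:wrong}, an isometric dilation of the measurement
maps $\psi_{Q^*}$ into the subspace of the outcome $(U^*,z_{(U^*)^c})$, up to an
error tending to zero in mean square. The vectors $\psi_{Q^*}$ are orthogonal,
and their number does not depend on $m$. By Lemma~\ref{lem:weights}, their mean
squared norms tend to the Gaussian measures of the cubes. The remainder of
$\psi$ has mean squared norm at most $\beta+o(1)$. Thus each correct outcome
$(U,z_{U^c})$ has probability $\Pr[U_t=U]+O(\sqrt\beta)+o(1)$. Let $\beta$
decrease to zero sufficiently slowly with $m$.
\end{proof}

\subsection{Error analysis}\label{sec:analysis}

\begin{proposition}[Efficient discrimination]\label{prop:hashing}
For every $\xi'\in(0,1)$ there is $G$ such that the following holds for all
sufficiently small $\eta>0$, all $m\geq m_0(\eta)$, and every multiple
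$N\geq m^{4/3}$ of $G$. There are labels $j_1,\ldots,j_N$ and a binary matrix
$\bH$ with at most
\[
 \sum_ik_{j_i}-N\bigl(mI-(1+\xi')\eta u\bigr)
\]
rows, such that a circuit of size $2^{O(Gm)}\poly(N)$ finds
$z=(z_1,\ldots,z_N)$ from $\bH z$ and $\bigotimes_i\theta_{z_i}$ with error at
most $\exp(-(1-\xi')\eta^2N/2)$. The constant in $O(Gm)$ depends only on the
channel and input. In {\rm(Q)}, all but $\eta^{3/2}uN$ rows commute.
\end{proposition}

\begin{proof}
Take a schedule of cost $\kappa\leq1+\xi'/2$. For small $\eta$, it has range
$C=\lceil\eta^{-1/2}\rceil$. Apply Lemma~\ref{lem:discrete} with $\nu=\eta^2$.
Draw the labels and hashes independently, divide the cells into $N/G$ groups,
and include all bulks in $\bH$.

Each decoding stage is run unitarily on fresh ancillas. Its answer is copied
out and the computation is undone. The stage is then a projective measurement.
By \eqref{eq:gao}, the total error is at most four times the sum of the stage
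errors, each evaluated on the undisturbed state with correct earlier answers.
In that evaluation, different groups are independent and identically
distributed.

\smallskip
\emph{Erasure stages.}
Stage $t\in\{1,\ldots,T\}$ recovers the values of $\K_t$. With
$e_t=\dim\K_t-\dim\K_{t-1}$, the new values of a group form an element of
$\F_2^{e_t}\otimes\F_2^b$. Apply Lemma~\ref{lem:group} with $\K_{t-1}$. A
correct outcome $(U,z_{U^c})$ confines this element to a known coset of
$E\otimes\F_2^b$, where $E\subseteq\F_2^{e_t}$ is known and
\[
 \dim E=\dim\K_t|_U-\dim\K_{t-1}|_U .
\]
The variable $\ell^{-1}\dim E$ lies in $[0,e_t/\ell]$ and converges in law to
$X_t$. By Bernstein's inequality, for large $m$ its average over the $N/G$
groups exceeds
\[
 x_t=\E X_t+\eta\sqrt G\,\sd(X_t)+G\eta^2e_t/\ell+\eta^2/T
\]
with probability at most $e^{-\eta^2N/2}$.

Add to $\bH$ the checks of Lemma~\ref{lem:outer}(b) on the new values, with
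$x=\ell x_t$ and $\nu=\ell\eta^2/T$. Choose $b$ to be a multiple of the finitely
many resulting constants $b_0$. These checks tolerate a fraction of wrong
outcomes that does not depend on $m$. The probability of a wrong outcome tends
to zero, so for large $m$ that fraction is exceeded with probability at most
$e^{-\eta^2N/2}$. Since $\sum_te_t=2CG\ell$, Lemma~\ref{lem:discrete} bounds the
number of checks in all erasure stages by
\begin{equation}
 \frac NG\,\ell b\sum_t\left(x_t+\frac{\eta^2}T\right)
 \leq Nu\bigl(C+\kappa\eta+O(G\eta^{3/2})\bigr).
 \label{eq:erasure-count}
\end{equation}
These checks are linear combinations of residual bits. In (Q), they therefore
commute with one another and with the bulks.

\smallskip
\emph{Final stages.}
All residuals are now known. There is one further stage for each
$y=C,2C,4C,\ldots$ not exceeding $\sqrt m$. At the start of stage $y$, the
decoder knows at least $k_j-mI+\frac34yu$ hash bits of each nonvoid cell. It
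tests $P_{z'}((-\infty,y/2])$ for each $z'$ with that hash and takes the first
accepted candidate. By \eqref{eq:gao}--\eqref{eq:tail} and \eqref{eq:hash}, this
guess is wrong with probability at most
\[
 4\Pr[w>y/2]+8\cdot2^{-yu/4}\leq e^{-c_2y^2}.
\]
Here $C$ is large, and $c_2>0$ depends only on the channel and input.

Put $\gamma_y=\eta^2/(c_2y^2)$. Since $y\geq\eta^{-1/2}$, we have
$\gamma_y\geq y^{-6}/c_2$. For small $\eta$, the probability of more than
$\gamma_yN$ wrong guesses is thus at most
\[
 \bigl(e^{1-c_2y^2}/\gamma_y\bigr)^{\gamma_yN}\leq e^{-\eta^2N/2}.
\]
Give each cell $\lceil yu\rceil$ new, uniformly random linear hash bits. In the
last stage, use instead all $O(m)=O(yu)$ bits of its string, padded with zeros
to a common length. For each bit position, add the checks of
Lemma~\ref{lem:outer}(a) across the $N$ cells, with $\gamma=\gamma_y$. This is
allowed because $N\geq m^{4/3}$. The decoder subtracts the syndrome of its
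guesses and corrects the new bits. The final stages use
\begin{equation}
 \sum_yO(\gamma_y^{3/4}yu)N=O(\eta^{3/2}C^{-1/2})uN\leq\eta^{3/2}uN
 \label{eq:final-count}
\end{equation}
checks.

\smallskip
\emph{Totals.}
The mean error is $O(T+\log m)e^{-\eta^2N/2}$. By Markov's inequality, we can fix
the labels and hashes so that the error and the number of void cells are at
most three times their means. After its bulk is subtracted, a nonvoid cell
contributes at least $mI+Cu-1$ to $\sum_ik_{j_i}$. Together with
\eqref{eq:erasure-count} and \eqref{eq:final-count}, this gives the stated
number of rows, first taking $\eta$ small and then $m$ large.

Each local measurement acts on $O(Gm)$ qubits, including its classical
controls, and has $2^{O(Gm)}$ outcomes. It has a circuit of size $2^{O(Gm)}$.
The remaining computations are the classical decoders of
Lemma~\ref{lem:outer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
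Fix $\xi'$ small in terms of $\xi$, and then $\eta$ small. Put
\[
 m=\left\lceil(1+3\xi')^2\eta^2V/\delta^2\right\rceil,
 \qquad\text{so that}\qquad \frac{\eta u}m\leq\frac\delta{1+3\xi'} .
\]
Reserve $n'=\lceil\eta^{1/4}\delta n\rceil$ channel uses, and let $N$ be the
largest multiple of $G$ with $Nm\leq n-n'$. For small $\delta$, the condition
$n\geq\delta^{-5}$ gives $N\geq m^{4/3}$ and $Gm/n=o(\delta)$. Apply
Proposition~\ref{prop:hashing}.

In (C), take as codewords the solutions of $\bH z=s$, for a syndrome $s$ whose
conditional error is at most the average. For a classical channel, all the
projections are diagonal, and the decoder is a Boolean circuit.

In (Q), apply Lemma~\ref{lem:duality}. There are at most $\eta^{1/2}\delta n$
exceptional rows. For small $\eta$, Lemma~\ref{lem:base} transmits that many
qubits in the $n'$ reserved uses, with error
$e^{-\Omega(\eta^{1/4}\delta n)}$. This is at most $e^{-n\delta^2/V}$ for small
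$\delta$.

In both cases, for small $\eta$ and then small $\delta$, the rate is at least
\[
 \bigl(1-\eta^{1/4}\delta-o(\delta)\bigr)
 \left(I-\frac{1+\xi'}{1+3\xi'}\,\delta\right)\geq I-\delta .
\]
The error satisfies
\[
 -\ln\varepsilon\geq\bigl(1-o(1)\bigr)\frac{1-\xi'}{(1+3\xi')^2}\cdot
 \frac{n\delta^2}{2V}\geq(1-\xi)\frac{n\delta^2}{2V}.
\]
Finally, $G$ was fixed before $\eta$, so we can arrange that the factor
$2^{O(Gm)}$ is at most $2^{1/(2\delta^2)}$. Decreasing $\delta_0$ absorbs the
other constants in the circuit size.
\end{proof}

\section{Straightening a schedule}\label{sec:straight}

We prove Proposition~\ref{prop:straight}. Suppose that the infimum of the costs
is $\kappa_*>1$. We find $\Gamma>0$, depending only on $\kappa_*$, such that
every schedule of cost $\kappa\leq\kappa_0$ yields one of cost at most
$\kappa-\Gamma$. This is a contradiction.

For $0\leq v<1$, define
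\[
 \psi(v)=\frac1{(1-v)^2}-1,\qquad \Psi(v)=\int_0^v\psi=\frac{v^2}{1-v}.
\]
The integral $\int_0^1\psi'e^{-a\Psi}$ is finite for every $a>0$. Set
\[
 c_0=\int_0^1\psi'e^{-\Psi/2},\qquad M=4c_0+8 .
\]

\subsection{Finding a bent arc}

Write $\mu(t)=\E\,\partial_tY_t$ and $\sigma(t)=\sd(\partial_tY_t)$.
Parametrize the curve $(Y_t-\E Y_t)/\sqrt G$ by arc length $s\in[0,\kappa]$, so
that $\mathrm ds=\sigma(t)\,\mathrm dt/\sqrt G$. Its tangent
$Z_s=(\partial_tY_t-\mu(t))/\sigma(t)$ has mean zero and variance one.

Let $\omega=(\kappa_*-1)/(2M+8)$. We claim that there is $\vartheta\in(0,1)$,
depending only on $\kappa_*$, such that some interval of length $\omega$ inside
$[2\omega,\kappa-(M+1)\omega]$ has a chord of norm at most $(1-\vartheta)\omega$.

To see this, place as many consecutive intervals of length $\omega/2$ as
possible in that range. Let $p_1,\ldots,p_J$ be the averages of $Z_s$ over
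them. Then $\|p_i\|_2\leq1$ and $J\leq2\kappa_0/\omega$. If the claim fails for
$\vartheta$, then $\|p_i+p_{i+1}\|_2>2(1-\vartheta)$ for every $i$. This gives
$\|p_1\|_2\geq1-2\vartheta$ and, by the parallelogram law,
$\|p_i-p_{i+1}\|_2\leq\sqrt{8\vartheta}$. The uncovered length is at most
$(M+\frac72)\omega$. The whole curve therefore has a chord of norm at least
\[
 \kappa-(2M+7)\omega-\kappa_0\bigl(2\vartheta+J\sqrt{8\vartheta}\bigr).
\]
For small $\vartheta$ this exceeds $1$, which is impossible.

Shift the parameter $s$ so that the bent interval is $[0,\omega]$:
\begin{equation}
 \left\|\frac1\omega\int_0^\omega Z_s\,\mathrm ds\right\|_2\leq1-\vartheta .
 \label{eq:bent}
\end{equation}
We modify the schedule on the window $[s_0,M\omega]$, where $s_0=-\omega v_0$.
The constants $v_0\in(0,1)$ and $h>0$ are chosen below. On the window, define
the nonincreasing \emph{offset}
\[
 \zeta(s)=h+\psi(-s/\omega)/h\quad(s<0),\qquad \zeta(s)=h\quad(s\geq0).
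\]
The window corresponds to a compact time interval $[t_0,t_1]$.

\subsection{The new schedule}

Take $K$ copies of the schedule on disjoint sets of cells. Let $r_t^K$ and
$Y_t^K$ be the sums of their functions $r_t$ and $Y_t$. On $[t_0,t_1]$, put
\[
 a(t)=\bigl(K\mu(t)-\sqrt K\,\sigma(t)\zeta(s(t))\bigr)^+,\qquad
 A(t)=\int_t^{t_1}a,\qquad A_0=A(t_0).
\]
Add one extra cell $o$, and take a range $C'$ much larger than $C$, $A_0$,
$|t_0|$, and $|t_1|$. Advancing $o$ to level $x$ means revealing its first
$(x+C')\ell$ coordinates.

For each $t\in[t_0,t_1]$, we use $\ell\,a(t)\,\mathrm dt$ \emph{pooled forms}.
They are drawn uniformly from the span of the forms of the copies at time $t$
and the coordinates of $o$ up to level $-C'+A_0$. The new schedule has five
phases.
\begin{enumerate}
\item Advance the copies from time $-C'$ to time $t_0$.
\item Reveal a fraction $\lambda$ of the pooled forms belonging to each time,
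with $\lambda$ increasing from $0$ to $1$.
\item Advance $o$ to level $-C'+y$, with $y$ increasing from $0$ to $A_0$.
\item Advance the copies to time $t$, with $t$ increasing from $t_0$ to $t_1$.
\item Advance the copies to time $C'$, and then advance $o$ to level $C'$.
\end{enumerate}
In phases 1 and 5, the profile is the sum of the profiles of the copies and of
$o$. In phases 2--4, with $\chi$ the indicator of $o\in U$, we define it by
\begin{equation}
 r'(U)=-C'\chi+\min\Bigl\{y\chi+r_t^K(U)+\lambda A(t),\ \
 A_0\chi+\min_{t\leq t'\leq t_1}\bigl[r_{t'}^K(U)+\lambda A(t')\bigr]\Bigr\}.
 \label{eq:new-profile}
\end{equation}
This path is Lipschitz. Rescale its parameter to $[-C',C']$.

We check that it is approximable by profiles. Realize the copies on a fine grid
of times, with $\ell$ large, and draw the pooled forms of each grid interval
from the space at its right endpoint. Restricted to $U$, these spaces form an
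increasing chain. Adding $d_1$ uniform vectors from a space of dimension $d_2$
to a subspace of dimension $d_0$ gives dimension $\min\{d_0+d_1,d_2\}$, up to a
shortfall of bounded expectation. Iterating this recursion along the chain
gives \eqref{eq:new-profile} with $t'$ restricted to the grid. There are
finitely many sets and times to consider. For large $\ell$, some choice of the
pooled forms therefore makes all shortfalls $o(\ell)$. Refining the grid shows
that we have a schedule on $KG+1$ cells.

Let $Y'$ be its function \eqref{eq:cost}, and put $F_t=Y_t^K+A(t)$. If
$w_o>-C'+A_0$, the minimizing set contains $o$. On this event,
\eqref{eq:new-profile} gives
\begin{equation}
 Y'+C'=
 \begin{cases}
 Y_{t_0}^K+\lambda A_0&\text{in phase 2},\\
 \min\bigl\{y+F_{t_0},\ A_0+\min_{t_0\leq t'\leq t_1}F_{t'}\bigr\}
 &\text{in phase 3},\\
 A_0+\min_{t\leq t'\leq t_1}F_{t'}&\text{in phase 4}.
 \end{cases}
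 \label{eq:phases}
\end{equation}
The first line uses the monotonicity of $Y^K_t$. The derivatives with respect
to $\lambda,y,t$ in these phases are bounded independently of $C'$. For fixed
$K$, the complementary event therefore changes their lengths by $o(1)$ as
$C'\to\infty$. We may compute with \eqref{eq:phases}.

\subsection{The cost of the new schedule}

Measure lengths in units of $\sqrt{KG}$. Phase 2 has a deterministic derivative
and length zero. Outside phases 2--4, the copies contribute their old length
outside the window, and $o$ contributes at most $\kappa_0/\sqrt{KG}$. It remains
to compare phases 3 and 4 with the length $L=M\omega-s_0$ of the window.

Let $\bar Z_s$ be the sum of the $K$ independent tangents, divided by $\sqrt K$.
As a function of $s$, the process $F/\sqrt{KG}$ has derivative
\[
 f_s=\bar Z_s+\zeta_K(s),\qquad \zeta_K=\min\{\zeta,\sqrt K\,\mu/\sigma\}.
\]
Here $\partial_tF=0$ where $\sigma=0$. Where $\sigma>0$ we have $\mu>0$, since
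$\partial_tY\geq0$. Thus $\zeta_K$ increases to the bounded function $\zeta$.
Define the reflected process, familiar from queueing theory,
\[
 q(s)=\max_{s\leq s'\leq M\omega}\Bigl(-\int_s^{s'}f\Bigr)\geq0 .
\]

In phase 3, the derivative is the indicator of $y<A_0-\sqrt{KG}\,q(s_0)$. By
Markov's inequality, the length of this phase is at most
\begin{equation}
 \int_0^\infty\sqrt{\Pr[q(s_0)\geq x]}\,\mathrm dx\leq2\|q(s_0)\|_4 .
 \label{eq:phase3}
\end{equation}

In phase 4, the derivative is $\tilde f=f-q'\geq0$. Almost everywhere,
$\tilde f=f$ on $\{q=0\}$ and $\tilde f=0$ on $\{q>0\}$. In particular, $f<0$
only where $q>0$, up to a null set. Hence
\[
 (\tilde f-\zeta)^2=(f-\zeta)^2+\one_{\{q>0\}}(2\zeta f-f^2)
 \leq(f-\zeta)^2+2\zeta q'-(f^-)^2 .
\]
We have $\sd(\tilde f)\leq\frac12(1+\E(\tilde f-\zeta)^2)$ and
$\E(f-\zeta)^2=1+(\zeta-\zeta_K)^2$. Since $q(M\omega)=0$, integration by parts
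gives $\int\zeta q'\leq\int q|\zeta'|$. As $K\to\infty$, the length of phase 4
is therefore at most
\begin{equation}
 L+\int_{s_0}^0\E q(s)\,|\zeta'(s)|\,\mathrm ds
 -\frac12\int_0^{M\omega}\E\bigl((\bar Z_s+h)^-\bigr)^2\,\mathrm ds+o(1).
 \label{eq:phase4}
\end{equation}
The last integral is the gain from reflection. The first is a loss, incurred
where the offset varies. We now use the bend \eqref{eq:bent} to show that the
loss does not grow with $M$.

Fix $s=-\omega v<0$ and abbreviate $\Psi=\Psi(v)$, so that
$\int_s^0(\zeta-h)=\omega\Psi/h$. Since $\zeta$ is nonincreasing,
\[
 \int_s^{s'}\zeta\geq(s'-s)h_1\quad(s\leq s'\leq\omega),
 \qquad h_1=h+\frac{\Psi}{2h}.
\]
Since $s'-s\leq(M+1)\omega$, we also have
\[
 \int_s^{s'}\zeta\geq(s'-s-\vartheta\omega)h_2\quad(\omega\leq s'\leq M\omega),
 \qquad h_2=h+\frac{\vartheta h+\Psi/h}{M+1}.
\]
Let $\bar Z^0$ be the average of $\bar Z$ over $[0,\omega]$. These two
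inequalities give the pointwise bound
\begin{equation}
 q(s)\leq\int_s^\omega(\bar Z+h_1)^-
 +\omega\bigl(\bar Z^0+(1-\vartheta)h_2\bigr)^-
 +\int_{[s,0]\cup[\omega,M\omega]}(\bar Z+h_2)^-
 +\int(\zeta-\zeta_K).
 \label{eq:queue}
\end{equation}

For almost every $s$, the tangent $Z_s$ is bounded, so $\bar Z_s$ converges to a
standard Gaussian in law and in moments. By \eqref{eq:bent}, $\bar Z^0$
converges likewise to a centered Gaussian of standard deviation at most
$1-\vartheta$. These limits may be taken under the integrals, for norms up to
$L^4$. Indeed, $\|\bar Z_s\|_4\leq2+\|Z_s\|_4$, and $\int\|Z_s\|_4\,\mathrm ds$
is finite on the window because $\partial_tY$ is bounded.

For a standard Gaussian $w$, let $g_p(x)=\E((w+x)^-)^p$. Shifting the density
shows that $g_1(h+x)\leq e^{-hx}g_1(h)$ for $x\geq0$. Also,
$g_2(h)\sim2g_1(h)/h$ as $h\to\infty$. Thus \eqref{eq:queue} yields
\[
 \limsup_{K\to\infty}\E q(s)\leq\omega g_1(h)
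 \Bigl[2e^{-\Psi/2}+(M+1)e^{-(\vartheta h^2+\Psi)/(M+1)}\Bigr].
\]
Choose $h$, depending only on $\vartheta$, so large that $g_2(h)\geq g_1(h)/h$
and
\[
 (M+1)e^{-\vartheta h^2/(M+1)}\int_0^1\psi'e^{-\Psi/(M+1)}\leq1 .
\]
Put $\Gamma=\omega g_1(h)/h$. Since
$|\zeta'(s)|\,\mathrm ds=\psi'(v)\,\mathrm dv/h$, the upper limit of
\eqref{eq:phase4} is at most
\[
 L+(2c_0+1)\Gamma-\tfrac12M\Gamma=L-3\Gamma ,
\]
whatever the value of $v_0$. Minkowski's inequality applied to \eqref{eq:queue}
gives
\[
 \limsup_{K\to\infty}\|q(s_0)\|_4\leq(M+3)\omega\,
 g_4\!\left(h+\frac{\Psi(v_0)}{(M+1)h}\right)^{1/4}.
\]
Choose $v_0$ so close to $1$ that this is at most $\Gamma/2$. By
\eqref{eq:phase3}, phases 3 and 4 then have total length at most
$L-2\Gamma+o(1)$. Taking $K$ large, and then $C'$ large, gives a schedule of
cost at most $\kappa-\Gamma$. The constant $\Gamma$ depends only on $\kappa_*$.
This proves Proposition~\ref{prop:straight}.\qed

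\section{Conclusions}\label{sec:conclusions}

For every finite-dimensional channel and input with positive coherent
information and variance, polynomial-size circuits attain the exponent of
\cite{BCY,Cheng} up to a factor that tends to one as the rate tends to the
coherent information. The operational duality reduces the quantum task to
finding a string from linear checks and quantum side information. Classical
communication reduces to the same problem, and there the resulting
moderate-deviation constant is optimal.

Two questions remain open here, even for the binary symmetric channel. One is
whether polynomial size permits the exact random-coding exponent at a fixed
rate. The other is whether it permits the exact second-order rate at a fixed
error.

\appendix
\section{Auxiliary lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}

We use the standard pinching method; see \cite{HT}. Restrict to the supports of
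$\rho_\R$ and $\rho_\B$. Let $\mathcal P$ pinch with respect to the labels on
$\R^m$ and the eigenspaces of $\rho_\B^{\otimes m}$. It has $v=\poly(m)$ blocks,
and $\tau^{\otimes m}$ is scalar on each. Put
$L=\mathcal P(\rho^{\otimes m})(\tau^{\otimes m})^{-1}$, and let $L^j$ be its
part with label $j$.

In (Q), let $\Lambda_z=\pi_jW_zL^jW_z^\dagger$. The Pauli twirl and
$\Tr_{\R^m}L=\one$ give $\sum_z\Lambda_z\leq2^{k_j}\one$. In (C), write
$L=\sum_x\ket x\!\bra x\otimes L_x$, and let $\Lambda_z=\pi_jL_x$ for the $z$th
string $x$ with label $j$. That string has probability $\pi_j2^{-k_j}$, and
$\sum_xp^{\otimes m}(x)L_x=\one$, so the same bound holds. Let $P_z$ be the
spectral measure of $(mI-\log\Lambda_z)/u$. Then
$P_z((-\infty,y])\leq2^{yu-mI}\Lambda_z$, which proves \eqref{eq:count}.

The weight is $w=w'+u^{-1}\log(1/\pi_j)$, where $w'=(mI-\log L)/u$ is measured
in the state $\mathcal P(\rho^{\otimes m})$. For $\alpha$ near one,
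\[
 \E L^{\alpha-1}=\Tr\mathcal P(S)^\alpha,\qquad
 S=\bigl(\tau^{\frac{1-\alpha}{2\alpha}}\rho\,
 \tau^{\frac{1-\alpha}{2\alpha}}\bigr)^{\otimes m}.
\]
The map $\mathcal P$ is an average of $v$ unitary conjugations. The function
$\Tr(\cdot)^\alpha$ is concave and subadditive for $\alpha<1$, and convex and
superadditive for $\alpha>1$. Hence $\log\E L^{\alpha-1}$ is within
$|\alpha-1|\log v$ of
$\log\Tr S^\alpha=m(\alpha-1)\widetilde D_\alpha(\rho\|\tau)$. The sandwiched
R\'enyi divergence satisfies
$\widetilde D_\alpha=I+\frac{\ln2}2V(\alpha-1)+o(\alpha-1)$ \cite{HT}. Taking
$\alpha=1-\lambda/(u\ln2)$ gives
\[
 \ln\E e^{\lambda w'}=\tfrac12\lambda^2(1+o(1))+O(|\lambda|\log m/u),
\]
where $o(1)$ tends to zero with $\lambda/u$. Fixed values of $\lambda$ give the
Gaussian limit for $w'$. Taking $\lambda$ to be a small multiple of $y$ gives
$\Pr[w'>y/2]\leq e^{-c_1y^2}$ for $1\leq y\leq\sqrt m$. The bound
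\[
 \Pr[\log(1/\pi_j)>x]\leq\poly(m)\,2^{-x}
\]
transfers both statements to $w$, after decreasing $c_1$. Finally,
$k_j+\log(1/\pi_j)$ is a sum of $m$ independent bounded variables of mean
$H(\R)_\rho$. Hoeffding's inequality and the same bound give the last
assertion.\qed

\subsection{Outer codes}

\begin{lemma}\label{lem:outer}
{\rm(a)} For $0<\gamma\leq1/8$ and $N\geq1/\gamma$, there is a binary matrix
with $N$ columns and $O(\gamma\log(1/\gamma)N)$ rows such that every vector of
weight at most $\gamma N$ can be found from its syndrome in polynomial time.

{\rm(b)} For every integer $e\geq1$, $x\geq0$, and $\nu>0$, there are $b_0$ and
$\gamma>0$ with the following property. For all large $N$ and every multiple $b$
of $b_0$, there are at most $(x+\nu)bN$ binary linear checks on
$(\F_2^e\otimes\F_2^b)^N$ that allow recovery of $(y_1,\ldots,y_N)$ in
polynomial time from their values and the following data: cosets of subspaces
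$E_i\otimes\F_2^b$ with $\sum_i\dim E_i\leq xN$, such that the $i$th coset
contains $y_i$ for all but $\gamma N$ indices.
\end{lemma}

\begin{proof}
(a) There is a bipartite graph with $N$ left vertices, left degree
$D=O(\log(1/\gamma))$, and $O(\gamma DN)$ right vertices, in which each set $S$
of at most $4\gamma N$ left vertices has at least $\frac78D|S|$ neighbors
\cite[Chapter~13]{FR}. The bit-flipping decoder of \cite{SS} uses only the
syndrome and corrects $\gamma N$ errors on such a graph.

(b) We adapt the construction of \cite{AEL,GI}. Choose $\gamma_0$ so that (a)
needs at most $\nu N/(2e)$ rows. For a suitable constant $D$ and all large $N$,
there is a $D$-regular bipartite multigraph on $N+N$ vertices whose normalized
second singular value satisfies $\lambda^2\leq\gamma_0\nu^2/(8e^2)$ \cite{HLW}.
For a large power of two $q$, some matrix over $\F_q$ with $eD$ columns and
$\lfloor(x+\nu/2)D\rfloor$ rows is injective on every space
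$\bigoplus_{i=1}^DE_i\otimes\F_q$ of dimension at most its number of rows.
Indeed, the number of such spaces does not depend on $q$, so a random matrix
works. Put $b_0=D\log q$ and $\gamma=\gamma_0/(2D)$. By repetition, it suffices
to treat $b=b_0$.

Split $y_i$ into $D$ elements of $\F_q^e$, and place them on the edges at the
left vertex $i$. Apply the matrix at every right vertex. Such a vertex recovers
its edges by linear algebra if all its neighbors have correct cosets and their
average dimension is at most $x+\nu/2$. The first condition fails at no more
than $D\gamma N=\gamma_0N/2$ vertices. By the spectral bound and Chebyshev's
inequality, the second fails at no more than
$4\lambda^2e^2N/\nu^2\leq\gamma_0N/2$ vertices. Correct these vertices by
applying (a) across the right vertices, in each of their $eb_0$ bit positions.
\end{proof}

\subsection{A code of positive rate}

\begin{lemma}\label{lem:base}
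If $I>0$ in {\rm(Q)}, then for all large $n'$ there is a code of length $n'$
with polynomial-size circuits that transmits $\Omega(n')$ qubits with error
$e^{-\Omega(n')}$.
\end{lemma}

\begin{proof}
Quantum Tanner codes \cite{LZ} form a family of stabilizer codes of positive
rate, with bounded ratios of consecutive lengths, whose polynomial-time decoder
corrects any Pauli error on a fixed fraction $\gamma>0$ of the qubits. By the
quantum coding theorem, a fixed number of uses of $\N$ transmits one qubit with
error at most $\gamma/2$. A Pauli twirl turns this into a Pauli channel with the
same error probability. Concatenate the two codes, using independent twirls,
and apply Hoeffding's inequality. Then fix twirls for which the error is at most
its average.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AEL} N.~Alon, J.~Edmonds, and M.~Luby, Linear time erasure codes with
nearly optimal recovery, \emph{Proc. FOCS} (1995).

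\bibitem{AW} Y.~Altu\u{g} and A.~B.~Wagner, Moderate deviations in channel
coding, \emph{IEEE Trans. Inf. Theory} \textbf{60} (2014).

\bibitem{Arikan} E.~Ar{\i}kan, Channel polarization: a method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels,
\emph{IEEE Trans. Inf. Theory} \textbf{55} (2009).

\bibitem{BargZemor} A.~Barg and G.~Z\'emor, Error exponents of expander codes,
\emph{IEEE Trans. Inf. Theory} \textbf{48} (2002).

\bibitem{BDL} S.~Beigi, N.~Datta, and F.~Leditzky, Decoding quantum information
via the Petz recovery map, \emph{J. Math. Phys.} \textbf{57} (2016).

\bibitem{BDSW} C.~H.~Bennett, D.~P.~DiVincenzo, J.~A.~Smolin, and
W.~K.~Wootters, Mixed-state entanglement and quantum error correction,
\emph{Phys. Rev. A} \textbf{54} (1996).

\bibitem{BCY} M.~Berta, H.-C.~Cheng, and Y.~Yao, Tight any-shot quantum
decoupling, arXiv:2602.17430.

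\bibitem{BZ} E.~L.~Blokh and V.~V.~Zyablov, \emph{Linear Concatenated Codes}
(in Russian), Nauka, 1982.

\bibitem{BDH} T.~Brun, I.~Devetak, and M.-H.~Hsieh, Correcting quantum errors
with entanglement, \emph{Science} \textbf{314} (2006).

\bibitem{Cheng} H.-C.~Cheng, Quantum communication: a discrimination approach,
arXiv:2610.40358.

\bibitem{CH} H.-C.~Cheng and M.-H.~Hsieh, Moderate deviation analysis for
classical-quantum channels and quantum hypothesis testing,
\emph{IEEE Trans. Inf. Theory} \textbf{64} (2018).

\bibitem{CTT} C.~T.~Chubb, V.~Y.~F.~Tan, and M.~Tomamichel, Moderate deviation
analysis for classical communication over quantum channels,
\emph{Commun. Math. Phys.} \textbf{355} (2017).

\bibitem{Devetak} I.~Devetak, The private classical capacity and quantum
capacity of a quantum channel, \emph{IEEE Trans. Inf. Theory} \textbf{51} (2005).

\bibitem{Forney} G.~D.~Forney, Jr., \emph{Concatenated Codes}, MIT Press, 1966.

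\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to
Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{Gao} J.~Gao, Quantum union bounds for sequential projective
measurements, \emph{Phys. Rev. A} \textbf{92} (2015).

\bibitem{GLMQW} A.~Gily\'en, S.~Lloyd, I.~Marvian, Y.~Quek, and M.~M.~Wilde,
Quantum algorithm for Petz recovery channels and pretty good measurements,
\emph{Phys. Rev. Lett.} \textbf{128} (2022).

\bibitem{GI} V.~Guruswami and P.~Indyk, Linear-time encodable/decodable codes
with near-optimal rate, \emph{IEEE Trans. Inf. Theory} \textbf{51} (2005).

\bibitem{GRY} V.~Guruswami, A.~Riazanov, and M.~Ye, Ar{\i}kan meets Shannon:
polar codes with near-optimal convergence to channel capacity,
\emph{IEEE Trans. Inf. Theory} \textbf{68} (2022).

\bibitem{Hamada} M.~Hamada, Concatenated quantum codes constructible in
polynomial time: efficient decoding and error correction,
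\emph{IEEE Trans. Inf. Theory} \textbf{54} (2008).

\bibitem{HT} M.~Hayashi and M.~Tomamichel, Correlation detection and an
operational interpretation of the R\'enyi mutual information,
\emph{J. Math. Phys.} \textbf{57} (2016).

\bibitem{HLW} S.~Hoory, N.~Linial, and A.~Wigderson, Expander graphs and their
applications, \emph{Bull. Amer. Math. Soc.} \textbf{43} (2006).

\bibitem{Jencova} A.~Jen\v{c}ov\'a, Comparison of quantum channels and
statistical experiments, \emph{Proc. IEEE ISIT} (2016).

\bibitem{KRS} R.~K\"onig, R.~Renner, and C.~Schaffner, The operational meaning
of min- and max-entropy, \emph{IEEE Trans. Inf. Theory} \textbf{55} (2009).

\bibitem{LZ} A.~Leverrier and G.~Z\'emor, Quantum Tanner codes,
\emph{Proc. FOCS} (2022); Decoding quantum Tanner codes,
\emph{IEEE Trans. Inf. Theory} \textbf{69} (2023).

\bibitem{Lloyd} S.~Lloyd, Capacity of the noisy quantum channel,
\emph{Phys. Rev. A} \textbf{55} (1997).

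\bibitem{MPPR} A.~Mandal, C.~Piveteau, H.~D.~Pfister, and J.~M.~Renes, Efficient
capacity-achieving entanglement generation with application to pure-loss
Bosonic channels, arXiv:2610.03674.

\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, Channel dispersion and moderate
deviations limits for memoryless channels, \emph{Proc. Allerton Conf.} (2010).

\bibitem{RSDR} J.~M.~Renes, D.~Sutter, F.~Dupuis, and R.~Renner, Efficient
quantum polar codes requiring no preshared entanglement,
\emph{IEEE Trans. Inf. Theory} \textbf{61} (2015).

\bibitem{SN} B.~Schumacher and M.~A.~Nielsen, Quantum data processing and error
correction, \emph{Phys. Rev. A} \textbf{54} (1996).

\bibitem{Shor} P.~W.~Shor, The quantum channel capacity and coherent
information, MSRI Workshop on Quantum Computation (2002).

\bibitem{SS} M.~Sipser and D.~A.~Spielman, Expander codes,
\emph{IEEE Trans. Inf. Theory} \textbf{42} (1996).

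\bibitem{WangDuursma} H.-P.~Wang and I.~M.~Duursma, Polar codes' simplicity,
random codes' durability, \emph{IEEE Trans. Inf. Theory} \textbf{67} (2021).

\bibitem{WangLuo} Z.~Wang and J.~Luo, Approaching Blokh--Zyablov error exponent
with linear-time encodable/decodable codes, \emph{IEEE Commun. Lett.}
\textbf{13} (2009).

\bibitem{Wolf} J.~K.~Wolf, On codes derivable from the tensor product of check
matrices, \emph{IEEE Trans. Inf. Theory} \textbf{11} (1965).

\end{thebibliography}

\end{document}
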